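# Beating 1 − 1/e for Undercover Boolean Matrix Factorization Takes Time $2^{n^{2-o(1)}}$ under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-undercover problem asks for $k$ zero-free blocks that cover as many ones as possible in an $n\times n$ Boolean matrix, where $k$ is part of the input. Solving rank-one subproblems exactly gives the ratio $1-1/e$ in time $2^n\,\mathrm{poly}(n)$, whereas exhaustive search takes time $2^{O(n^2)}$. We prove that, under the Exponential Time Hypothesis (ETH), no better constant ratio is achievable in time $2^{O(n^{2-\delta})}$ for any $\delta>0$. This holds even for matrices that have no missing entries and admit an exact rank-$k$ factorization. Under ETH, the same time bound is also insufficient to approximate the Boolean rank, or the edge clique cover number of an $n$-vertex graph, within any constant factor. In the other direction, we give a $3/4$-approximation for $k$-undercover and a $2$-approximation for Boolean rank that run in time $2^{o(n^2)}$. Both directions rest on Ruzsa–Szemerédi graphs.

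## 1 Introduction

Boolean Matrix Factorization (BMF) describes an $n\times n$ matrix $X$ by a Boolean product $A\circ B$ of inner dimension $k$, that is, by a union of $k$ rectangular blocks. In *undercover* BMF, no block may contain a zero of $X$, and the number of covered ones is maximized. The problem also appears as from-below factorization (Belohlavek and Trnecka 2015) and maximum $k$-tiling (Geerts, Goethals, and Mielikäinen 2004). The least $k$ that covers all ones is the Boolean rank, which is the quantity minimized in role mining (Vaidya, Atluri, and Guo 2007).

Computing the Boolean rank is NP-hard (Orlin 1977), and it is hard to approximate within $n^{1-\varepsilon}$ (Chalermsook et al. 2014). Methods with guarantees therefore rely on exponential-time solvers. Avellaneda and Villemaire (2022) give two such methods, both based on MaxSAT. The first optimizes all blocks together, over $2^{nk}$ choices of $A$. The second, OptiBlock, optimizes one block at a time and has the greedy ratio $1-1/e$. One block can be optimized by enumerating sets of rows, so OptiBlock can be run in time $2^n\,\mathrm{poly}(n)$. This leaves a wide range of running times, from $2^n$ to $2^{n^2}$, in which a better ratio might be found.

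Earlier hardness results do not reach this range. The threshold $1-1/e$ of Feige (1998) concerns polynomial time. The doubly exponential bounds of Cygan, Pilipczuk, and Pilipczuk (2016) and of Chandran, Issac, and Karrenbauer (2016) concern logarithmic $k$, and do not exceed $2^{O(n)}$ in terms of $n$. Parnas (2026) surveys the area. A quadratic exponent is known to be necessary under ETH for a different, exact problem, list edge coloring (Kowalik and Socała 2018).

We show that, under ETH, the ratio stays at $1-1/e$ throughout almost the whole range (Theorem 3 and Corollary 1). We also show that it does improve just before the end of the range (Theorem 1). In the table, $k$ is part of the input and $\delta>0$ is arbitrary.

| Constant ratio | Sufficient time | Insufficient time under ETH |
|---|---|---|
| $1-1/e$ | $2^n\,\mathrm{poly}(n)$ (known) | |
| in $(1-1/e,\ 3/4]$ | $2^{o(n^2)}$ (Theorem 1) | $2^{O(n^{2-\delta})}$ (Corollary 1) |
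| in $(3/4,\ 1]$ | $2^{O(n^2)}$ (exhaustive search) | $2^{O(n^{2-\delta})}$ (Corollary 1) |

For the lower bound, a formula with $N$ clauses must fit in a matrix of side about $\sqrt N$. Each block must then make about $\sqrt N$ independent decisions, with no loss in the ratio. We obtain this from the nearly complete Ruzsa–Szemerédi graphs of Alon, Moitra, and Sudakov (2012).

The embedding requires a probabilistically checkable proof (PCP) of almost linear size and small error whose queries use few translations of an abelian group. Size and error of this kind were achieved by Moshkovitz and Raz (2010) and by Bafna, Minzer, and Vyas (2024). A related linear structure was used by Dinur and Meir (2011). We assemble the version that we need from known components.

Section 2 fixes the terminology, and Section 3 gives the algorithms. Section 4 builds the structured PCP. Section 5 embeds it in a matrix and proves the lower bounds.

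## 2 Definitions

Matrices have entries in $\{0,1,null\}$, where $null$ marks a missing entry. A matrix without nulls is *complete*. We write $|X|_1$ for the number of ones of $X$.

**Definition 1.** *A* block *of $X$ is a set $I\times J$ of positions containing no zero. A* $k$-undercover *is a list of $k$ blocks, and its* value *is the number of ones in their union. The largest value is $\mathrm{opt}_k(X)$. The* Boolean rank *is the least $k$ with $\mathrm{opt}_k(X)=|X|_1$.*

The Boolean rank is at most $n$, so algorithms may assume $k\le n$.

**Definition 2.** *A set of ones is* clean *if, for any two distinct members $(i,j)$ and $(i',j')$, both* cross entries *$(i,j')$ and $(i',j)$ are null.*

The members of a clean set lie in distinct rows and columns, and one block covers them all.

ETH implies that 3-SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo, Paturi, and Zane 2001). All algorithms below are deterministic. We will use two standard facts several times.

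**Proposition 1.** *(i) In any graph, the edges whose two ends have degree less than $L$ can be partitioned into $2L^2$ induced matchings.*

*(ii) Let $0<\xi\le1$. If the words of a family pairwise agree on at most a $\xi^2/4$ fraction of positions, then at most $2/\xi$ of them agree with a given word on at least a $\xi$ fraction.*

*Proof.* (i) Each such edge meets, or is joined by an edge to, fewer than $2L^2$ others. Color greedily.

(ii) By inclusion–exclusion, $\lceil 2/\xi\rceil$ such agreement sets would have a union of measure at least $2-3/4>1$. □

## 3 Beating the Greedy Ratio in Time $2^{o(n^2)}$

In this section, we show that $o(n^2)$ entries of the two factors are enough to make the objective linear. We enumerate these entries and round a linear program.

### 3.1 Seeds

**Definition 3.** *A* seed *of an undercover $(I_\ell\times J_\ell)_{\ell\le k}$ consists of sets $I'_\ell\subseteq I_\ell$ and $J'_\ell\subseteq J_\ell$ such that every covered one lies in some $I'_\ell\times J_\ell$ or some $I_\ell\times J'_\ell$. Its* size *is $\sum_\ell(|I'_\ell|+|J'_\ell|)$.*

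We use the induced matching theorem (Ruzsa and Szemerédi 1978): a graph on $2n$ vertices that is a union of $O(n)$ induced matchings has $o(n^2)$ edges. The bound is effective (see Fox 2011).

**Proposition 2.** *There is an explicit function $\sigma(n)=o(n^2)$ such that every $k$-undercover of an $n\times n$ matrix, with $k\le n$, has a seed of size at most $\sigma(n)$.*

*Proof.* Fix $L$, and let $W$ be the bipartite graph of covered ones. While some $i\in I_\ell$ has at least $L$ edges of $W$ into $J_\ell$, add $i$ to $I'_\ell$ and delete those edges. Treat columns in the same way. There are at most $n^2/L$ steps.

Each block now induces a subgraph of $W$ with all degrees below $L$. By Proposition 1, $W$ is a union of $2L^2k$ induced matchings, so it has $o(n^2)$ edges. For each remaining edge, add its row to $I'_\ell$ for a block $\ell$ that covers it. Finally, let $L$ grow sufficiently slowly with $n$. □

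### 3.2 Rounding

Given candidate sets $I'_\ell,J'_\ell$, consider the linear program with variables in $[0,1]$ that maximizes $\sum_{X_{ij}=1}y_{ij}$ subject to

$$a_{i\ell}=1\quad(i\in I'_\ell),\qquad b_{\ell j}=1\quad(j\in J'_\ell),\qquad a_{i\ell}+b_{\ell j}\le1\quad(X_{ij}=0),\tag{1}$$

$$y_{ij}\le\sum_{\ell:\ i\in I'_\ell\text{ or }j\in J'_\ell}(a_{i\ell}+b_{\ell j}-1)\qquad(X_{ij}=1).\tag{2}$$

Put $\rho(0)=0$, $\rho(1)=1$, and $\rho(x)=1/4+x/2$ otherwise. Apart from its endpoints, this is a MaxSAT rounding function of Goemans and Williamson (1994).

**Algorithm 1: SeededUndercover**

**Input:** An $n\times n$ matrix $X$ and an integer $k\le n$.
**Output:** A $k$-undercover of $X$.

1. For each choice of sets $I'_\ell,J'_\ell$ of total size at most $\sigma(n)$, solve (1)–(2) if it is feasible.
2. For each solution, list all outcomes of $I_\ell=\{i:\rho(a_{i\ell})>\theta_\ell\}$ and $J_\ell=\{j:\rho(b_{\ell j})>1-\theta_\ell\}$ as $\theta$ ranges over $(0,1)^k$.
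3. Return the best outcome.

**Theorem 1.** *Algorithm 1 is a $3/4$-approximation for $k$-undercover and runs in time $2^{o(n^2)}$. A cover of all ones by at most twice the minimum number of blocks can also be found in time $2^{o(n^2)}$.*

*Proof.* There are at most $\sum_{i\le\sigma(n)}\binom{2n^2}{i}=2^{o(n^2)}$ candidates, each with at most $(4n+1)^k$ outcomes. Every outcome is an undercover, because $a+b\le1$ implies $\rho(a)+\rho(b)\le1$.

For a seed of an optimal undercover, the program has value at least $\mathrm{opt}_k(X)$. Choose $\theta$ uniformly. Fix a one $(i,j)$ with $y=y_{ij}>0$, and let $x_1,\dots,x_t$ be the positive terms in (2). The corresponding blocks cover $(i,j)$ independently, with probabilities $\rho(x_1),\dots,\rho(x_t)$. The entry is therefore missed with probability at most

$$\prod_{l=1}^t\Big(\frac34-\frac{x_l}{2}\Big)\le\Big(\frac34-\frac{y}{2t}\Big)^t\le1-\frac34y .$$

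By convexity, it suffices to check the last inequality at $y=0$ and $y=1$. At $y=1$, its left side is $1/4$, $1/4$, $(7/12)^3$, $(5/8)^4$ for $t=1,2,3,4$, and at most $(3/4)^5$ afterwards. None of these exceeds $1/4$.

For the second claim, try every $k\le n$ and every candidate. Extend each $I'_\ell$ to the largest block with that row set, and each $J'_\ell$ to the largest block with that column set. For a seed of a minimum cover, these $2k$ blocks cover all ones. Return the smallest cover found. □

## 4 Grid Formulas

In this section, we reduce 3-SAT to a covering problem laid out on a square grid.

**Definition 4.** *Let $G$ be an abelian group of order $r$. A* grid formula *of width $f$ has a set of variables $V=\Gamma\times G^2$, each with a finite set of values, and a list $E$ of clauses. A* literal *is a pair (variable, value), and a* clause *is a list of $f$ distinct literals. The variable $(\sigma,z)$ has* position *$z$, and each clause is also given a position in $G^2$.*

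*The* spread *is the largest of three numbers: $|\Gamma|$, the maximum number of clauses at one position, and the number of distinct differences between the position of a variable and that of a clause containing it.*

**Definition 5.** *A grid formula is* satisfiable *if some set with one literal per variable meets every clause. It is* $\varepsilon$-sound *if, for every $\lambda\ge0$, every set of $\lambda|V|$ literals meets at most a $1-e^{-\lambda}+\varepsilon$ fraction of the clauses.*

Let $\varphi$ be a 3-CNF formula with $N$ clauses, each with three literal occurrences, and let $N$ be large. We call a quantity *small* if it is at most $N^{o(1)}$. Our goal is a grid formula with $r^2=N^{1+o(1)}$ and small spread.

### 4.1 Polynomial Encoding

Let $m=2\lceil\log\log N\rceil$, and let $H$ be the field with $2^m$ elements. Choose an extension $F$ of $H$ and a set $S\subseteq F$ with

$$|S|=\lceil(3N)^{1/m}\rceil,\qquad 2^{m^4}|S|\le|F|\le2^{m^4+m}|S|.$$

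Put $d=4m^2|S|$ and $G=F^{m/2}$. Then $G^2=F^m$ has size $N^{1+o(1)}$, while $|F|$ and $|H|^m$ are small.

We combine routing, as in Polishchuk and Spielman (1994), with the vanishing test of Ben-Sasson and Sudan (2008). Index the literal occurrences by points of $S^m$. Let the permutation $\pi_1$ cycle through the occurrences of each variable, and let $\pi_2$ cycle through those of each clause. Both fix the unused points. Then $\varphi$ is satisfiable if and only if some $P:S^m\to F$ satisfies

$$P(x)=P(\pi_1x),\qquad W(x)\prod_{j=0}^2\big(P(\pi_2^jx)-W_j(x)\big)=0\qquad(x\in S^m).$$

Here $W$ indicates the used points, and $W_j(x)$ is the bit that makes occurrence $\pi_2^jx$ true.

Every permutation of $S^m$ is a product of $2m-1$ permutations, each changing only one fixed coordinate (Beneš 1965). Decompose $\pi_1$, $\pi_2$ and $\pi_2^2$ in this way, and introduce an unknown function for each partial composition with $P$. If $\pi$ changes only coordinate $i$, then $P''=P'\circ\pi$ is expressed by

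$$P''(x)=\sum_{a\in S}[\pi(x)_i=a]\;P'(x_1,\dots,x_{i-1},a,x_{i+1},\dots,x_m).$$

Replace every function, including the known indicators, by its interpolating polynomial with individual degrees below $|S|$. Each of the $O(m)$ equations now says that a polynomial of degree at most $4m|S|$ vanishes on $S^m$. Equivalently, that polynomial equals $\sum_iR_i(x)\prod_{a\in S}(x_i-a)$ for some $R_i$ of degree at most $4m|S|$.

Taking the $R_i$ as further unknowns gives a system of identities in a tuple $Q$ of $w=O(m^2)$ polynomials. It has the following properties.

- If $\varphi$ is satisfiable, there is a solution of degree at most $4m|S|$.
- Otherwise there is no solution of any degree. By the Schwartz–Zippel lemma, a tuple of degree at most $md$ then satisfies all identities at only an $O(md/|F|)$ fraction of the points $x\in F^m$.
- Whether the identities hold at $x$ is decided by a circuit of small size, from the values of $Q$ on the axis-parallel lines through $x$.

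### 4.2 Local Views

Let $\gamma:F\to F^m$ be a curve of degree less than $m$ that passes through the unit vectors $\mathbf e_1,\dots,\mathbf e_m$ at parameters $s_1,\dots,s_m$. A *view* is a triple $u=(x,y_1,y_2)\in F^m\times H^m\times H^m$. It defines the map

$$\psi_u(s,t,a_1,a_2)=x+t\gamma(s)+a_1y_1+a_2y_2 .\tag{3}$$

A tuple $g$ of $w$ polynomials of degree at most $d$ on $F^4$ is *valid* for $u$ if the identities hold at $x$ when $Q(x+t\mathbf e_i)$ is read as $g(s_i,t,0,0)$. For $Q(x)$ itself we use $i=1$. If $Q$ is a solution of degree at most $4m|S|$, then $Q\circ\psi_u$ is valid for every $u$.

We use the following theorem.

**Low-degree test** (Moshkovitz and Raz 2008). *Let $h:F^m\to F$, and assign to each plane a polynomial of degree at most $d$ on it. Choose $z\in F^m$ and $y_1,y_2\in H^m$ uniformly. Suppose that, with probability $p$, the vectors $y_1,y_2$ are independent and the polynomial of the plane $z+Fy_1+Fy_2$ agrees with $h$ at $z$. Then some polynomial of degree at most $md$ agrees with $h$ on at least a $p-\xi$ fraction of $F^m$, where $\xi=2^7m\big(|H|^{-1/8}+(md/|F|)^{1/4}\big)$.*

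With our parameters, $\xi=\Theta(m2^{-m/8})$ and $md/|F|\le4m^32^{-m^4}$.

**Proposition 3.** *Let $\varphi$ be unsatisfiable and let $\eta>0$ be constant. For every $h:F^m\to F^w$, only an $o(1)$ fraction of the views $u$ have a valid tuple agreeing with $h\circ\psi_u$ on at least an $\eta$ fraction of $F^4$.*

*Proof.* For each coordinate $h_i$, let $\mathcal L_i$ contain the polynomials of degree at most $md$ that have agreement at least $\xi$ with $h_i$. Proposition 1 gives $|\mathcal L_i|\le2/\xi$. Call a plane *bad for $i$* if some polynomial of degree at most $d$ has agreement at least $\eta/2$ with $h_i$ on the plane and is not the restriction of a member of $\mathcal L_i$.

Define $h_i'(z)=z_1^{md+1}$ wherever $h_i$ agrees with a member of $\mathcal L_i$, and $h_i'=h_i$ elsewhere. Every polynomial of degree at most $md$ has agreement at most $\xi+(md+1)/|F|\le2\xi$ with $h'_i$. The polynomial witnessing a bad plane meets the members of $\mathcal L_i$ on at most a $|\mathcal L_i|md/|F|=o(1)$ fraction of the plane. It therefore has agreement at least $\eta/4$ with $h_i'$ there.

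By the low-degree test, a random triple $(z,y_1,y_2)$ gives a plane that is bad for $i$ with probability at most $12\xi/\eta$. Call a triple *exceptional* if $y_1,y_2$ are dependent or its plane is bad for some $i$. Since $w\xi=o(1)$, an $o(1)$ fraction of triples are exceptional.

For fixed $(s,t)$ and a random view, the triple $(x+t\gamma(s),y_1,y_2)$ is uniform. Hence, for all but an $o(1)$ fraction of views, at most an $\eta/4$ fraction of the pairs $(s,t)$ give exceptional triples. Take such a view and a valid $g$ with agreement at least $\eta$.

For at least an $\eta/2$ fraction of the pairs $(s,t)$, the agreement on the corresponding plane is at least $\eta/2$. So, for at least an $\eta/4$ fraction, $g(s,t,\cdot,\cdot)$ is the restriction of a tuple in $\mathcal L=\prod_i\mathcal L_i$. Since $|\mathcal L|\le2^{O(m^3)}$, some $Q\in\mathcal L$ satisfies $g=Q\circ\psi_u$ on a fraction at least $\eta/(4|\mathcal L|)>m^2d/|F|$ of $F^4$. Thus $g=Q\circ\psi_u$ identically, and $Q$ satisfies the identities at $x$. This is possible for only an $O(|\mathcal L|md/|F|)=o(1)$ fraction of the points $x$. □

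We next pass to a constant alphabet. Fix $\eta>0$, and let $\Sigma=\{0,1\}^j$ with $2^{-j}\le\eta^2/32$. For $v\in F^w$ and $\tau=(\tau_0,\dots,\tau_j)\in F^{j+1}$, put

$$v[\tau]=\Big(\mathrm{Tr}\big(\tau_i\textstyle\sum_{l}v_l\tau_0^{\,l}\big)\Big)_{i=1}^{j}\in\Sigma,$$

where $\mathrm{Tr}$ is the trace to the two-element field. Distinct vectors agree on at most a $w/|F|+2^{-j}\le\eta^2/16$ fraction of the $\tau$.

A *site* is a pair $(z,\tau)\in F^m\times F^{j+1}$, and a *table* maps sites to $\Sigma$. An *index* is a pair $\iota=(\omega,\tau)\in F^4\times F^{j+1}$. The view $u$ sends it to the site $u(\iota)=(\psi_u(\omega),\tau)$. A *valid word* of $u$ is a word $(\omega,\tau)\mapsto g(\omega)[\tau]$ with $g$ valid. This encoding of $g$ is injective and linear over the two-element field, so valid words are recognized by a circuit of small size.

**Proposition 4.** *If $\varphi$ is satisfiable, there is a table $h$ such that $h\circ u$ is a valid word for every view $u$. Otherwise, for every table $h$, only an $o(1)$ fraction of views have a valid word with agreement at least $\eta$ with $h\circ u$.*

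*Proof.* In the first case, take $h(z,\tau)=Q(z)[\tau]$ for a solution $Q$.

In the second case, Proposition 1 shows that, for each $z$, at most $4/\eta$ vectors have agreement at least $\eta/2$ with $h(z,\cdot)$. Arrange these vectors into at most $4/\eta$ functions $h^{(l)}:F^m\to F^w$. If the word of $g$ has agreement at least $\eta$ with $h\circ u$, then $g(\omega)$ is listed at $\psi_u(\omega)$ for at least an $\eta/2$ fraction of the $\omega$. So $g$ has agreement at least $\eta^2/8$ with some $h^{(l)}\circ\psi_u$. Apply Proposition 3. □

### 4.3 Composition

Views have small size, so a polynomial blow-up inside each view is affordable. We use two further known results.

**Assignment testers** (Ben-Sasson et al. 2006; Dinur and Reingold 2006). *For every $\eta$ and $\Sigma$, there are $\nu\in(0,1)$ and a polynomial-time algorithm that turns a circuit with inputs over $\Sigma$ into a list of constraints. Each constraint reads three $\Sigma$-valued locations, and the inputs are among the locations. Every accepted input extends to an assignment satisfying all constraints. If an assignment violates less than a $\nu$ fraction, its input part is within relative distance $\eta$ of an accepted input.*

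**Concentration under repetition** (Rao 2011). *Fix $v,\zeta>0$ and a bound on the number of answers. For all large $R$, in the $R$-fold parallel repetition of any two-prover game of value at most $v$, the provers win more than $(v+\zeta)R$ rounds with probability at most $\zeta$.*

Apply the tester to the circuit of each view, so that the input locations are the indices. By repeating constraints and halving $\nu$, we make all lists have the same small length. Put $\beta=1/\lceil4/\nu\rceil$. A *round* for the view $u$ is as follows.

- With probability $\beta$, both provers receive the same random index.
- Otherwise, the first receives a random constraint, and the second receives one of its three locations at random.

Each prover returns values for the locations in its question. The answers are *consistent* if they agree on the common location and the first answer satisfies its constraint, if there is one. We play $R$ rounds in parallel, with question tuples $q$ and $q'$.

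A *probe* $(u,q,t)$ consists of a random view, a random $t\in[R]$, and a random $q$ conditioned on $q_t$ being an index. Its site is $u(q_t)$. We count probes with multiplicity, as outcomes in a uniform sample space of the same small size for each view. By translation invariance, every site belongs to the same small number of probes.

**Proposition 5.** *There is a constant $R=R(\eta)$ with the following property. Let $\varphi$ be unsatisfiable, and fix a table $h$ and strategies for every view. For a random probe and a random $q'$ given $q$, the probability that all rounds are consistent and round $t$ is answered by $h(u(q_t))$ is at most $6\eta$.*

*Proof.* Consider a view in which no valid word has agreement at least $\eta$ with $h\circ u$. Declare a constraint round won if it is consistent. Declare a round with index $\iota$ won if the second prover answers $h(u(\iota))$.

In a single round, the second prover's strategy is an assignment to the locations. If it violates at least a $\nu$ fraction of constraints, the provers lose with probability at least $(1-\beta)\nu/3\ge\beta$. Otherwise, its input part has agreement at most $2\eta$ with $h\circ u$. The value is thus at most $1-\beta+2\eta\beta$.

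For large $R$, except with probability $\eta\beta$, at most $(1-\beta+3\eta\beta)R$ rounds are won and at least $(1-\beta-\eta\beta)R$ rounds are constraint rounds. If all rounds are then consistent, at most $4\eta\beta R$ index rounds are won. Conditioning on round $t$ being an index round divides by $\beta$, which gives a probability of at most $4\eta+\eta$. By Proposition 4, the other views contribute $o(1)$. □

We now compose in the manner of Moshkovitz and Raz (2010) and Dinur and Harsha (2013). Given a constant $\theta>0$, take $\eta<\theta^5/6$ and $D=\lceil\theta^{-2}\rceil$. Define a bipartite multigraph with labels as follows.

- A left vertex is a site together with $D$ probes at that site. Its label gives first-prover answers to all $D$ probes, with the same symbol in their designated rounds $t$.
- A right vertex is a pair $(u,q')$. Its label is a second-prover answer in $\Sigma^R$.
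- Each left vertex has $D3^R$ edges. An edge selects one probe and one of three locations in each round, the selection being ignored in index rounds. It leads to the resulting pair $(u,q')$, and is *satisfied* if all rounds are consistent.

For a given edge and left label, at most one right label satisfies the edge.

**Proposition 6.** *If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies less than a $3\theta$ fraction.*

*Proof.* For the first claim, extend the valid words of Proposition 4 to satisfying assignments, and answer according to them.

For the second, suppose that a $3\theta$ fraction of the edges are satisfied. The right labels form a second-prover strategy. Call an answer to $(u,q)$ *good* if it is consistent with this strategy with probability at least $\theta$ over $q'$. Answers that differ in an index round cannot both be consistent for the same $q'$. The good answers therefore have at most $1/\theta$ distinct restrictions to the index rounds. Choosing one good answer for each restriction, we obtain at most $1/\theta$ first-prover strategies that together realize all of them.

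For a probe $p$, let $\Lambda(p)$ be the set of symbols that good answers give in its designated round. Then $|\Lambda(p)|\le1/\theta$. On average, at least a $2\theta$ fraction of the $D$ answers in a left label are good. By convexity, two distinct random components are both good with probability at least $4\theta^2-1/D\ge\theta^2$. Hence two independent probes $p,p'$ at a random site satisfy $\Lambda(p)\cap\Lambda(p')\ne\emptyset$ with probability at least $\theta^2$.

At each site, choose a random probe $p'$ and let $h$ be a random member of $\Lambda(p')$, if there is one. For some resulting table $h$, the set $\Lambda(p)$ contains the value of $h$ at the site of $p$ with probability at least $\theta^3$. One of the first-prover strategies is then good and returns this value with probability at least $\theta^4$. The event in Proposition 5 has probability at least $\theta^5>6\eta$, a contradiction. □

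### 4.4 Generating the Clauses

The last step is the partition gadget of Feige (1998).

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there are $f\ge2$ and a polynomial-time algorithm that maps $\varphi$ to a grid formula of width $f$ with $r^2=N^{1+o(1)}$, spread $r^{o(1)}$ and $|E|\ge|V|$. The grid formula is satisfiable if $\varphi$ is, and $\varepsilon$-sound otherwise.*

*Proof.* The variables are the left vertices, and their values are their labels. To generate a random clause, choose a right vertex with probability proportional to its degree. Choose $D'$ independent edges at it, with left ends $v_1,\dots,v_{D'}$, and a uniform map $\chi:\Sigma^R\to[D']$. Include the literal $(v_i,a)$ if $a$ satisfies edge $i$ together with a right label in $\chi^{-1}(i)$. A labeling that satisfies all edges meets every clause.

Now let $\varphi$ be unsatisfiable, and take a set of $\lambda|V|$ literals. We may assume $\lambda\le\ln(1/\varepsilon)$, since the soundness bound is trivial otherwise. Let $\Lambda(v)$ be the set of values chosen for $v$. Let $\Lambda_i$ be the set of right labels that satisfy edge $i$ with some value in $\Lambda(v_i)$. Each $v_i$ is uniform, and $|\Lambda_i|\le|\Lambda(v_i)|$.

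Label each left vertex by a random member of $\Lambda(v)$. Label each right vertex by a random member of the set $\Lambda_2$ of a random edge at it. Proposition 6 and Markov's inequality give, for every $B$,

$$\Pr[\Lambda_1\cap\Lambda_2\ne\emptyset]\le3\theta B^2+2\lambda/B .$$

When the $\Lambda_i$ are disjoint, the clause is missed with probability $(1-1/D')^{\sum_i|\Lambda_i|}$ over $\chi$. By Jensen's inequality, the overall probability of a miss is at least

$$(1-1/D')^{\lambda D'}-D'^2\,(3\theta B^2+2\lambda/B).$$

Choose $D'$, then $B$, then $\theta$, depending only on $\varepsilon$, so that this is at least $e^{-\lambda}-\varepsilon/2$.

Place a variable with site $(z,\tau)$ at $z$. Place a clause whose right vertex has view $(x,y_1,y_2)$ at $x$. Every position holds the same small number of variables. By (3), at most $|F|^4|H|^{2m}$ differences occur. In particular, the right degrees are small.

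Let $\Delta$ be a small upper bound on these degrees that tends to infinity. List each outcome at a right vertex of degree $a$ exactly $\lfloor\Delta^{D'}/a^{D'-1}\rfloor\ge\Delta$ times. This reproduces the distribution up to a factor $1\pm o(1)$, keeps the spread small, and gives $|E|\ge\Delta|V|$.

Finally, pad each clause to $f=D'|\Sigma|^{3RD}$ distinct literals using fresh values of $v_1$. A fresh literal occurs in only one clause, so the fraction met increases by at most $\lambda/\Delta=o(1)$. □

## 5 From Grid Formulas to Matrices

In this section, we turn the formula of Theorem 2 into a complete matrix of side slightly larger than $r$. We first encode it in a matrix $Y$ whose clean sets behave like bundles of literals. We then pass to a matrix $Z$ with very few nulls. Finally, we build a complete matrix $X$ whose blocks behave like clean sets of $Z$.

We retain $\varepsilon,f,G,r,\Gamma,V,E$ and reuse the other letters. Fix a sufficiently small constant $\kappa>0$. In exponents written $O(\kappa)$, the implied constant depends only on $f$.

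### 5.1 Two Ingredients

The first ingredient is the construction of Alon, Moitra, and Sudakov (2012). We prune it so that its induced matchings have nearly maximum size, which is needed for an exact threshold.

**Proposition 7.** *There is a constant $c\in(0,\kappa]$ such that one can compute, in time $2^{O(r)}$, a number $M\in[r^{1-\kappa},r]$ and a $G\times G$ matrix $U$ with the following properties.*

- *$U$ has at most $r^{2-c}$ nulls, and $\alpha r^2$ ones with $\alpha=\Omega(1/\log r)$.*
- *The ones are partitioned into clean sets of size at least $M$.*
- *No clean set has size more than $(1+\varepsilon)M$.*

*Proof.* Choose an integer $C$ with $\log_C28<\kappa/2$. Identify $G$ with a subset of $[C]^\ell$, where $\ell=\lceil\log_Cr\rceil$. Let $a$ be the mean of $\|x-y\|^2$ over $x,y\in[C]^\ell$. Make $(x,y)$ null if $\big|\|x-y\|^2-a\big|>\ell$, and a one otherwise. Hoeffding's inequality bounds the number of nulls by $2C^{2\ell}e^{-2\ell/C^4}\le r^{2-c}$ for a suitable $c$.

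At most $e^{2\ell}(\sum_{j\in\mathbb Z}e^{-j^2})^\ell\le14^\ell$ integer vectors have squared norm at most $2\ell$. We can therefore color $[C]^\ell$ with $14^\ell$ colors so that distinct points of one color have squared distance more than $2\ell$. Let $(x,y)$ and $(x',y')$ be distinct ones such that $x+y=x'+y'$ and $x,x'$ have the same color. Then

$$\|x-y'\|^2=\|x'-y\|^2=\tfrac12\big(\|x-y\|^2+\|x'-y'\|^2\big)-\|x-x'\|^2<a-\ell .$$

So the ones split into at most $(28C)^\ell=O(r^{1+\kappa/2})$ clean sets.

Now repeatedly remove a largest clean set of remaining ones, as long as at least $r^2/2$ ones remain. Such a set is found by trying all sets of rows and columns. The sizes are nonincreasing, lie in $[r^{1-\kappa},r]$, and sum to at least $r^2/3$. They fall in $O(\log r)$ intervals of the form $[M,(1+\varepsilon)M)$.

Keep the sets from the interval that accounts for the most ones, and turn all other ones into zeros. Every clean set of the resulting matrix was available when the first kept set was chosen. This proves the last property. □

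Put $q=\lceil r^{c/4}\rceil$. The second ingredient is a family of words with few common positions.

**Proposition 8.** *Let $L\ge2$ be bounded by a constant, and let $b=q^L$. In time $q^b\,\mathrm{poly}(r)$, one can find $r^4$ words in $[q]^b$ such that any $i\le L$ of them all agree in at most $b(6/q)^{i-1}$ positions.*

*Proof.* Choose the words one at a time. For $2\le i\le L$, a random word agrees with $i-1$ given earlier words in a binomial number of positions. Its mean is at most one sixth of $b(6/q)^{i-1}$, and this bound is at least $q$. By Chernoff's inequality, the bound fails with probability at most $2^{-q}$. There are polynomially many conditions, so exhaustive search finds a suitable next word. □

### 5.2 Encoding with Missing Entries

Let $T=\lceil r^{3\kappa}\rceil$. Choose shifts $z_1,\dots,z_T\in G^2$ such that, for every $z$, the matrix $U$ has a one at $z+z_t$ for $(1\pm o(1))\alpha T$ values of $t$. Random shifts work by Chernoff's inequality, and exhaustive search finds suitable ones in time $2^{o(r)}$.

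A *board* is a pair $\beta=(\sigma,t)\in\Gamma\times[T]$. A *cell* is a pair $(\beta,z)$ where $z$ is the position of a one of $U$. We regard this cell as a copy of the variable $(\sigma,z-z_t)$. There are $\alpha T|V|$ cells, and each variable has $(1\pm o(1))\alpha T$ copies. A *mark* is a cell together with a value of its variable.

Let $L$ be least with $q^{L-1}\ge r^{2\kappa}$, and put $b=q^L=r^{O(\kappa)}$. Give each $z\in G^2$ its own word $h_z\in[q]^b$ from Proposition 8.

**Definition 6.** *A* replica *of a clause at position $z$ consists of a number $j\in[b]$ and, for each of the $f$ literals, a copy of its variable. The $f$ copies must have distinct shift indices $t$. A replica thus contains $f$ marks on distinct boards, and its position is $z$.*

*The* shape *of the replica records the number of its clause among those at $z$, its $f$ boards in order, and the* offset *from $z$ to its cell on each board. Its* sort *is the triple $(\text{shape},j,h_z(j))$. A sort is* present *at a cell if a replica of that sort has a mark on the cell.*

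A sort and a position determine at most one replica. The same is true of a sort and a cell.

The rows and columns of $Y$ are pairs in $\{\text{sorts}\}\times G$. Suppose that the sort $\tau$ contains the board $\beta$ with offset $(o_1,o_2)$. Then row $(\tau,x)$ has *$\beta$-coordinate* $x+o_1$, and column $(\tau,y)$ has $\beta$-coordinate $y+o_2$.

For each replica of sort $\tau$ and position $(x,y)$, put a one in row $(\tau,x)$ and column $(\tau,y)$. We identify this one with the replica. An entry with row sort $\tau$ and column sort $\tau'$ is null if, for some board $\beta$ in both sorts, its pair $z$ of $\beta$-coordinates satisfies one of these conditions:

- **(a)** $U$ is null at $z$;
- **(b)** $\tau\ne\tau'$, and replicas of sorts $\tau$ and $\tau'$ have the same mark on the cell $(\beta,z)$.

All other entries are zero. A replica satisfies neither condition, because its two sorts are equal and its cells are ones of $U$. So $Y$ is well defined.

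We record some estimates. Put $k_0=\alpha T|V|/M$ and $\mu=|Y|_1/k_0$. Each clause has $(1\pm o(1))b(\alpha T)^f$ replicas, so

$$k_0\ge r,\qquad|Y|_1\ge r^{2-o(1)}bT^f,\qquad\mu\ge r^{-o(1)}MbT^{f-1}.\tag{4}$$

Since the spread is $r^{o(1)}$, at most $r^{o(1)}T^{f-i}$ shapes contain $i\le2$ given distinct boards. Let $s$ be the number of sorts, and let $\Delta\ge1$ be the largest number of sorts containing two given distinct boards. We have $|Y|_1/r^2\le s\le r^{o(1)}bqT^f$ and $\Delta\le r^{o(1)}bqT^{f-2}$. With (4), this gives

$$r^c\le s\le r^{O(\kappa)},\qquad sr^2\le r^{o(1)}q|Y|_1,\qquad r\Delta=o(\mu).\tag{5}$$

For a fixed shape, distinct cells of one board correspond to distinct positions, and hence to distinct words $h_z$. By Proposition 8 and (4), for $1\le i\le L$,

$$\#\{\text{sorts present at each of }i\text{ given cells of one board}\}\le r^{o(1)}q^{1-i}\mu/M.\tag{6}$$

**Proposition 9.** *(i) If the grid formula is satisfiable, at most $k_0$ clean sets cover all ones of $Y$.*

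*(ii) For every clean set $C$ of $Y$, there are at most $(1+\varepsilon)M$ marks such that all but $o(\mu)$ members of $C$ contain one of them. In particular, $|C|\le r^{o(1)}\mu$.*

*(iii) If the grid formula is $\varepsilon$-sound, any $\lambda Mk_0$ marks meet at most $(1-e^{-\lambda}+\varepsilon+o(1))|Y|_1$ replicas, uniformly in $\lambda$.*

*Proof.* (i) Give each cell the value of its variable in a satisfying assignment. Fix a board $\beta$ and a clean set of the partition of $U$. Collect the replicas that contain the assigned mark of one of these cells of $\beta$. Two replicas on different cells have null cross entries by (a). Two on the same cell have different sorts, and their cross entries are null by (b). We obtain at most $|\Gamma|T\alpha r^2/M=k_0$ clean sets, and every replica belongs to one.

(ii) Each sort has at most $r$ members in $C$, and any two sorts occurring in $C$ share a board.

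Suppose first that no board belongs to all these sorts. Fix one of them, $\tau$. For each board $\beta$ of $\tau$, choose an occurring sort $\tau_\beta$ that avoids $\beta$. Every occurring sort contains some board $\beta$ of $\tau$ and a different board of $\tau_\beta$. Thus $|C|\le f^2\Delta r=o(\mu)$.

Now suppose that a board $\beta$ belongs to all occurring sorts, and use $\beta$-coordinates. Call two members *separated* if their sorts share no other board. Members with the same row coordinate have distinct sorts. Among them, therefore, at most $f\Delta$ fail to be separated from any given member. The same holds for column coordinates.

Call a row or column coordinate *heavy* if more than $f\Delta$ members have it. Discard the at most $2rf\Delta=o(\mu)$ members that have a coordinate that is not heavy. Let $\mathcal G$ be the bipartite graph on the heavy row and column coordinates whose edges are the pairs at which $U$ is not null. Every remaining member lies on an edge.

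We claim that, if $xy$ is an edge, the sort of every $p\in C$ with row coordinate $x$ is present at the cell $(\beta,(x,y))$. Since $y$ is heavy, some $p'\in C$ with column coordinate $y$ is separated from $p$. The entry in the row of $p$ and the column of $p'$ is null. Only $\beta$ can account for this, and (a) does not apply. So (b) applies, which proves the claim. The symmetric statement holds for columns.

In particular, all edges are ones of $U$. An induced matching of $\mathcal G$ is then clean in $U$ and has at most $(1+\varepsilon)M$ edges. Moreover, by the claim and (6), a vertex of degree at least $i$, where $i\le L$, carries at most $r^{o(1)}q^{1-i}\mu/M$ members. We distinguish three kinds of edges.

- Edges with an end of degree at least $L$ carry at most $2r\cdot r^{o(1)-2\kappa}\mu/M=o(\mu)$ members in total.
- By Proposition 1, there are at most $2L^2(1+\varepsilon)M$ other non-isolated edges. Each has an end of degree at least two, so together they carry at most $r^{o(1)}\mu/q=o(\mu)$ members.
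- There are at most $(1+\varepsilon)M$ isolated edges. By (b), separated members on such an edge have the same mark there. One mark per edge thus accounts for all but $f\Delta$ of its members, and the total loss is $o(\mu)$.

This proves the first assertion. The bound on $|C|$ follows from (6) with $i=1$.

(iii) For a literal $(v,a)$, let $p_{v,a}$ be the fraction of copies of $v$ whose mark with value $a$ is in the given set. Since $Mk_0=\alpha T|V|$, we have $\sum p_{v,a}=(1\pm o(1))\lambda|V|$. Independently chosen copies have distinct shift indices with probability $1-o(1)$. A random replica of a clause is therefore met with probability $1-\prod(1-p_{v,a})\pm o(1)$, where the product runs over the literals of the clause.

Up to $o(1)$, this is the probability that the clause is met when each literal is chosen independently with probability $p_{v,a}$. Soundness and the concavity of $1-e^{-\lambda}$ give the bound. □

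### 5.3 Making Missing Entries Rare

The nulls of $Y$ may far outnumber its ones, so we cannot yet replace them by ones. We take many copies of $Y$ that have disjoint ones but share their nulls between different sorts. The use of a code here is related to the second construction of Alon, Moitra, and Sudakov (2012).

Let $\ell$ be a sufficiently large absolute multiple of $\lceil\log s\rceil$, so that in particular $2^{0.1\ell}\ge s^3$. Take a code $\mathcal K\subseteq\{0,1\}^\ell$ of size $K\ge2^{0.9\ell}$ and distance more than $\ell/100$. It exists by the Gilbert–Varshamov bound. Give each sort $\tau$ a set $P_\tau\subseteq[\ell]$ such that:

- $|P_{\tau'}\setminus P_\tau|\ge\ell/5$ whenever $\tau\ne\tau'$;
- for any ten sorts, at most $\ell/100$ coordinates lie in all or in none of their sets.

Random sets work by Hoeffding's inequality and a union bound. Since $s$ and $2^\ell$ are $r^{O(\kappa)}$, these objects can be found in time $2^{o(r)}$.

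A row of $Z$ is a row of $Y$, of sort $\tau$, together with a binary string on $P_\tau$. A column of $Z$ is a column of $Y$, of sort $\tau'$, together with a binary string on $[\ell]\setminus P_{\tau'}$. An entry of $Z$ equals the underlying entry of $Y$ if some codeword extends both strings, and is zero otherwise.

When $\tau=\tau'$, the two strings form one word of length $\ell$. The ones of $Z$ are thus the pairs (replica, codeword), and $|Z|_1=K|Y|_1$. Each $P_\tau$ and each complement has size at most $0.8\ell$. So the larger dimension $n_0$ of $Z$ satisfies

$$sr\le n_0\le sr2^{0.8\ell}\le rK/s^2,\qquad n_0=r^{1+O(\kappa)}.\tag{7}$$

**Proposition 10.** *(i) $Z$ has $o(|Z|_1/q^2)$ nulls.*

*(ii) If $C$ is clean in $Y$ and $w\in\mathcal K$, then $C\times\{w\}$ is clean in $Z$.*

*(iii) Every clean set of $Z$ with more than $9r$ members has this form.*

*Proof.* (i) Nulls between equal sorts arise only from (a). By (5), they number at most $Ksfr^{2-c}\le r^{o(1)-c}q|Z|_1$. For different sorts, the two strings involve at most $0.8\ell$ coordinates and must agree where they overlap. These nulls number at most $s^2r^22^{0.8\ell}\le Kr^2/s\le r^{-c}|Z|_1$. Now use $q^3=O(r^{3c/4})$.

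(ii) The codeword $w$ extends the strings of every cross entry.

(iii) The cross entries of a clean set of $Z$ lie over nulls of $Y$. The set therefore projects injectively onto a clean set of $Y$. If it has more than $9r$ members, it involves at least ten sorts.

Consider a coordinate that belongs to $P_\tau$ for some but not all of these sorts. Take a member whose row string includes this coordinate and a member whose column string includes it. Their cross entry is nonzero, so their codewords agree on the coordinate. Every member is of one of these two kinds, so all the codewords agree on it. At most $\ell/100$ coordinates remain, and the distance of the code forces the codewords to be equal. □

### 5.4 Removing Missing Entries

Let $L'$ be least with $q^{L'-1}\ge n_0/r$. It is bounded by a constant, and $b'=q^{L'}=r^{O(\kappa)}$. Give each one $p$ of $Z$ its own word $h_p\in[q]^{b'}$ from Proposition 8.

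Also give each one a color $\chi(p)\in\{0,1\}$, so that every submatrix of $Z$ with more than $3n_0$ ones contains both colors. A random coloring violates at most $4^{n_0}2^{-3n_0}<1$ of these conditions in expectation. The method of conditional expectations finds a suitable coloring in time $2^{O(n_0)}$. Put

$$\Omega=[b']\times[q]\times\{0,1\},\qquad\Omega_p=\{(j,h_p(j),\chi(p)):j\in[b']\}.$$

To obtain $X$, replace every entry of $Z$ by an $\Omega\times\Omega$ matrix:

- a zero becomes the all-zero matrix;
- a null becomes the all-one matrix;
- a one $p$ becomes the matrix whose ones are exactly $\Omega_p\times\Omega_p$.

Pad with zeros to get a complete square matrix of side $n=n_0|\Omega|=r^{1+O(\kappa)}$. Call the ones of the third kind *essential*. There are $b'^2|Z|_1$ of them. Each null contributes $4q^2b'^2$ ones, so by Proposition 10(i) the other ones number $o(b'^2|Z|_1)$.

**Proposition 11.** *For every block of $X$, there is a clean set $C$ of $Z$ such that all but $o(\mu b'^2)$ essential ones of the block come from members of $C$.*

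*Proof.* The rows and columns of $Z$ that have a copy in the block span a submatrix without zeros. Let $\mathcal G$ be the bipartite graph of its ones. If an edge $p$ is incident with a row or column $v$, then all copies of $v$ in the block lie in $\Omega_p$. This has two consequences.

First, adjacent edges have the same color. The edges of each color are therefore all the ones of some submatrix, and $\mathcal G$ has at most $6n_0$ edges. Second, a vertex of degree at least $i$, where $1\le i\le L'$, has at most $b'(6/q)^{i-1}$ copies in the block.

The edges with an end of degree at least $L'$ thus contribute at most $6n_0(6/q)^{L'-1}b'^2=O(rb'^2)$ essential ones. This is $o(\mu b'^2)$ by (5).

Induced matchings of $\mathcal G$ are clean in $Z$, so they have size at most $r^{o(1)}\mu$ by Propositions 9 and 10. By Proposition 1, there are at most $r^{o(1)}\mu$ other non-isolated edges. Each contributes at most $6b'^2/q$, which again gives $o(\mu b'^2)$ in total. Take $C$ to be the set of isolated edges. □

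### 5.5 The Lower Bound

**Theorem 3.** *Assume ETH, and let $\varepsilon,\delta\in(0,1)$. No algorithm running in time $2^{O(n^{2-\delta})}$ can distinguish the following cases, given a complete $n\times n$ matrix $X$ and an integer $k$.*

- *$X$ has Boolean rank at most $k$.*
- *$\mathrm{opt}_{k'}(X)\le(1-e^{-k'/k}+\varepsilon)\,|X|_1$ for every $k'$.*

*Proof.* We prove the statement with $2\varepsilon$ in place of $\varepsilon$. Given $\varphi$, apply Theorem 2 and build $X$. Put $k=\lceil Kk_0\rceil+n_0$. By (4) and (7), $k=(1+o(1))Kk_0$, and hence $k\mu=(1+o(1))|Z|_1$.

Suppose that $\varphi$ is satisfiable. By Propositions 9(i) and 10(ii), at most $Kk_0$ clean sets cover the ones of $Z$. For each of them, take the copies $\Omega_p$ of the row and of the column of every member $p$. These form a block of $X$, and these blocks cover all essential ones. One further block for each row of $Z$ covers the ones that come from the nulls of that row. The Boolean rank is therefore at most $k$.

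Suppose that $\varphi$ is unsatisfiable, and take $k'=\lambda k$ blocks. We may assume $\lambda\le\ln(1/\varepsilon)$. By Propositions 11, 10(iii) and 9(ii), we can assign to each block one codeword and at most $(1+\varepsilon)M$ marks. All but $o(\mu b'^2)$ of its essential ones come from pairs consisting of that codeword and a replica containing one of those marks. Over all blocks, the exceptions number $o(b'^2|Z|_1)$.

Let $\lambda_wMk_0$ be the total number of marks assigned together with the codeword $w$. The average of $\lambda_w$ over $\mathcal K$ is at most $(1+\varepsilon+o(1))\lambda$. By Proposition 9(iii) and concavity, the covered fraction of the ones of $X$ is at most

$$\frac1K\sum_{w\in\mathcal K}\big(1-e^{-\lambda_w}\big)+\varepsilon+o(1)\ \le\ 1-e^{-(1+\varepsilon)\lambda}+\varepsilon+o(1)\ \le\ 1-e^{-\lambda}+2\varepsilon .$$

The last step uses $\lambda e^{-\lambda}\le1/e$.

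Since $f$ depends only on $\varepsilon$, we can choose $\kappa$ so that $n\le r^{1+\delta/2}$. The construction takes time $2^{O(n)}=2^{o(N)}$. Furthermore, $n^{2-\delta}\le r^{2-\delta^2/2}=o(N)$. The assumed algorithm would thus decide 3-SAT in time $2^{o(N)}$. □

The curve in Theorem 3 is tight at every point. If the rank is at most $k$, then $k'$ greedy steps cover at least a $1-e^{-k'/k}$ fraction of the ones, and each step takes time $2^n\,\mathrm{poly}(n)$.

**Corollary 1.** *Assume ETH, and fix $\varepsilon,\delta>0$ and $C\ge1$. None of the following can be done in time $2^{O(n^{2-\delta})}$.*

1. *Given a complete $n\times n$ matrix and $k$, find a $(1-1/e+\varepsilon)$-approximate $k$-undercover, even under the promise that the Boolean rank is at most $k$.*
2. *Approximate the Boolean rank of a complete $n\times n$ matrix within a factor $C$.*
3. *Approximate the edge clique cover number of an $n$-vertex graph within a factor $C$.*

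*Proof.* For the first item, apply Theorem 3 with $\varepsilon/2$ and $k'=k$. Run the algorithm for its allotted time and evaluate its output.

For the second, apply Theorem 3 with an error below $e^{-C}$. In the second case of the theorem, the rank then exceeds $Ck$.

For the third, take the bipartite graph of $X$ and make each side a clique. Its edge clique cover number lies between the Boolean rank of $X$ and that rank plus two. Use the gap of the second item with $3C$. □

An optimal $p$-undercover can be found in time $2^{pn}\,\mathrm{poly}(n)$. Under ETH, therefore, extending OptiBlock to re-optimize any $n^{1-\delta}$ blocks at once cannot improve its worst-case ratio by a constant.

## 6 Conclusion

Under ETH, and with $k$ part of the input, the ratio $1-1/e$ is a sharp threshold for undercover factorization. It is attained in time $2^n\,\mathrm{poly}(n)$, while every larger constant ratio requires time $2^{n^{2-o(1)}}$. Under the same hypothesis, that time is also required for every constant-factor approximation of the Boolean rank.

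For ratios up to $3/4$, and for approximating the rank within a factor of two, the lower bound cannot be raised to $2^{\Omega(n^2)}$. Graphs that are unions of $O(n)$ induced matchings have $o(n^2)$ edges, which gives the algorithms. With slightly more matchings such graphs can be nearly complete, which gives the lower bound. We leave open whether a ratio above $3/4$ is achievable in time $2^{o(n^2)}$.
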